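# An Explicit Limit Law for the Bivariate Tukey Median under Symmetry

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The limit distribution of the deepest point of a planar sample has been known as that of the solution to a random max-min problem. We find its density for spherically symmetric distributions with a finite positive marginal density at the center and, under a smoothness condition, for distributions that are halved by every line through the center. The formula is built from three independent Bessel processes and involves no optimization. In the spherical case the squared length of the limit is a scaled mixture of chi-squares, whose leading weight is a single explicit integral, numerically 0.973. In that case we also prove that the asymptotic variance lies strictly between those of the spatial median and the coordinatewise median.

## Introduction

This paper computes the limit distribution of Tukey's median for symmetric distributions on the plane. The limit is the coefficient vector in a best uniform approximation to a Brownian path. We determine the joint law of that vector and of the residual path. The density of the limit, and the limit law of the greatest depth, are both read off from it.

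Halfspace depth is due to Tukey (1975), and Donoho (1982) studied the deepest point as an estimator of location. Nolan (1988, 1999) proved that in the plane, under symmetry, the normalized estimator converges to the maximizer of $\inf_u[Z(u)-p_0u't]$, for a Gaussian process $Z$. (This is the spherical form of the limit, with $p_0$ the marginal density at the center.) Bai and He (1999) extended the theorem to every dimension, and Massé (2002) weakened its assumptions. Recent work, such as Minsker and Shen (2024) and Minsker and Yao (2026), still describes the limit through the max-min problem. The law of the depth of the true center goes back to Hodges (1955), but the accuracy of the estimator has been assessed by simulation (Rousseeuw and Ruts 1998). To our knowledge, no formula for its limit law has been given. We supply one, in the spirit of the formulas of Chernoff (1964) and Groeneboom (1989) for the maximizer of Brownian motion with parabolic drift.

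To fix notation, let $P_n$ be the empirical measure of independent observations $\xi_1,\dots,\xi_n$ from a distribution $P$ with a density on $\mathbf R^2$. For a unit vector $u$, put $H_{u,t}=\{x:u'x\ge u't\}$. The estimator $T_n$ is any measurable maximizer of

$$(1)\qquad \inf_u P_nH_{u,t},$$

and $D_n$ is the maximum value.

Our argument needs the directions to form a circle, so that the Markov property is available. It gives no formula in three or more dimensions.

## Main Result

Let $\rho_1,\rho_2,\rho_3$ be independent three-dimensional Bessel processes started at 0. Let $\tau_j$ be the time at which $\rho_j$ reaches 1, and put $\tau=\tau_1+\tau_2+\tau_3$ and $\sigma_j=\tau_j/\tau$. Run the stopped paths
$$\rho_1-\tfrac12,\qquad \tfrac12-\rho_2,\qquad \rho_3-\tfrac12$$
one after another. The result is a path $Y$ on $[0,\tau]$ that crosses $[-\frac12,\frac12]$ upward, downward, and upward again. Define
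$$W=\frac\tau3\sum_{j=1}^3\sin\pi\sigma_j,\qquad X=\frac{\pi^2}{\tau^3}\Big|\int_0^\tau Y(s)e^{i\pi s/\tau}ds\Big|^2 .$$
Write $I_0(z)=\sum_k(z/2)^{2k}/(k!)^2$ and, for $0<s<1$,

$$(2)\qquad G(s)=4\pi y^3\sum_{j\ge1}\frac{j^2}{\cosh^2\pi jy},\qquad y=\sqrt{s/(1-s)} .$$

**(3) Theorem:** *Let $P$ have a density on $\mathbf R^2$ that is spherically symmetric about 0, and let its marginal distribution function have derivative $p_0\in(0,\infty)$ at 0. Then $p_0\sqrt n\,T_n$ converges in distribution to a vector $T$ with density*

$$(4)\qquad p(t)=e^{-\pi^2|t|^2/4}\;\mathbf E\big[W\,I_0(\pi\sqrt X\,|t|)\big].$$

*Also, $\sqrt n(\frac12-D_n)$ has limiting distribution function $m\mapsto\frac4\pi\mathbf E[We^X;\,4m^2\tau\ge1]$, for $m>0$. Moreover:*

*(i) The variable $\pi^2|T|^2/2$ has the mixture distribution $\sum_{k\ge0}w_k\chi^2_{2+2k}$, where*
$$w_k=\frac4\pi\,\frac{\mathbf E[WX^k]}{k!},\qquad\text{and}\qquad w_k\le 0.01\,(0.29)^{k-6}\ \text{ for }k\ge6 .$$

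*(ii) The density at the center is*
$$p(0)=\frac\pi4\,w_0=-\int_0^1\frac{\sin\pi s}{s}\,dG(s),$$
*and $w_0>0.965$.*

*(iii) The vector $T$ is not normal, and $4/\pi^2<\mathbf E|T|^2<4.8/\pi^2$.*

Numerical integration in (ii) gives $p(0)\approx0.764$ and $w_0\approx0.973$. These two values are not used in any proof.

Theorem (3) comes from a result that does not need spherical symmetry. Suppose that $P$ gives positive mass to every open wedge with vertex 0, that $PH_{u,0}=\frac12$ for every $u$, and that

$$(5)\qquad PH_{u,t}=\tfrac12-f(u)\,u't+o(|t|)\quad\text{as }t\to0,\text{ uniformly in }u,$$

with $f$ continuous and positive. The function $f$ is then even. Let $u(s)$ move counterclockwise around the unit circle, timed so that
$$P(H_{u(s),0}\,\triangle\, H_{u(0),0})=s\quad(0\le s\le1),\qquad u(s+1)=-u(s).$$
Put $h(s)=f(u(s))u(s)$. In the spherical case, $h(s)=p_0(\cos\pi s,\sin\pi s)'$.

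Let $\mathbf C$ be the space of continuous real functions with $x(s+1)=-x(s)$, under the supremum norm. We regard them as functions on the circle $\mathbf R/2\mathbf Z$. Call a linearly independent pair $g=(g_1,g_2)'$ from $\mathbf C$ *regular* if it is absolutely continuous and its derivative $\dot g$ has bounded variation. For such a pair define
$$\Gamma_g=\int_0^1\dot g\dot g'\,ds,\qquad \eta_g(x)=\int_0^1\dot g\,dx,\qquad e_g(t,x)=\exp\big(-t'\eta_g(x)-\tfrac12t'\Gamma_gt\big).$$
The matrix $\Gamma_g$ is nonsingular, because $\mathbf C$ contains no nonzero constant. Integration by parts shows that the Riemann–Stieltjes integral $\eta_g$ is continuous on $\mathbf C$.

Extend $Y$ by $Y(s+\tau)=-Y(s)$. With $U$ uniform on $[0,2)$ and independent of $Y$, put
$$R(s)=\tau^{-1/2}\,Y(\tau(s-U)).$$
This element of $\mathbf C$ has exactly three minimizers on the circle: $U$, $U+\sigma_1+\sigma_2$ and $U+1+\sigma_1$. Let $J$ be twice the area of the triangle formed by their images under $h$.

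**(6) Theorem:** *Let $P$ satisfy the conditions stated with (5), and let $h$ be regular. Then $(\sqrt n\,T_n,\ \sqrt n(\frac12-D_n))$ converges in distribution to $(T,\|r\|)$, where the random element $(T,r)$ of $\mathbf R^2\times\mathbf C$ satisfies, for all measurable $F\ge0$,*

$$(7)\qquad \mathbf EF(T,r)=\frac13\int_{\mathbf R^2}\mathbf E\big[\tau J\,e_h(t,R)\,F(t,R)\big]\,dt .$$

*The vector $T$ has a continuous density, whose value at 0 is*
$$-\int_0^1\frac{A(s)}s\,dG(s),\qquad\text{where}\quad A(s)=\int_0^1\det\big(h(v),h(v+s)\big)\,dv .$$

Before the proofs, here is where the factors in (7) come from. The path $r$ is the residual of the best uniform fit of $t'h$ to the limiting empirical process. As in Chebyshev's alternation theorem, it must swing three times between its extremes in each half turn. Each swing is a Brownian crossing of a strip, and hence a Bessel path. Scaling the three swings to total duration 1 produces the weight $\tau$. Passing from the three extreme values to $(t,\|r\|)$ produces the Jacobian $J$. The exponential is the Cameron–Martin factor for the shift $t'h$.

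The use of Bessel paths follows Williams (1974). The weighted rescaling is modeled on the agreement formula, which joins two such paths into a Brownian excursion (Biane and Yor 1987; Pitman and Yor 1996).

**Proof of (6):** There are five steps. The first reduces the problem to uniform approximation, and is essentially Nolan's argument. The second is a Gaussian disintegration. The third uses it twice to obtain the Jacobian. The fourth identifies the residual, and the fifth evaluates the density at 0.

*Step 1.* Let $B$ be a Brownian motion, and define $Z\in\mathbf C$ by $Z(s)=B(s)-\frac12B(1)$ on $[0,1]$. For $|s-v|\le1$ its covariance is
$$\tfrac14-\tfrac12|s-v|=P(H_{u(s),0}\cap H_{u(v),0})-\tfrac14 .$$
Its increments are Brownian on every interval of length 1.

Call three points of $\mathbf R/2\mathbf Z$ *balanced* if the three gaps between them are all shorter than 1. Equivalently, 0 is interior to the triangle formed by their images under $h$. Since $\min x=-\|x\|$ on $\mathbf C$, maximizing $\min(x-t'h)$ is the same as minimizing $\|x-t'h\|$.

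**(8)** *If $x\in\mathbf C$ is not of the form $t'h$, then $\|x-t'h\|$ has a unique minimizer $T(x)$. It is the only $t$ for which $x-t'h$ attains its minimum at a balanced triple.*

A minimizer $t$ exists by coercivity. Let $S$ be the set on which $x-t'h$ is smallest. If 0 were outside the convex hull of $h(S)$, some $v$ would have $v'h<0$ on $S$, and $t+\varepsilon v$ would be better for small $\varepsilon>0$. So 0 is a convex combination of at most three points of $h(S)$. The set $S$ contains no pair $s,s+1$, because the minimum is negative. Hence it contains a balanced triple.

Conversely, if the minimum is attained at a balanced triple, every $v\ne0$ has $v'h>0$ at one of the three points. Then $t+v$ is strictly worse than $t$. This proves (8). With $T(t'h)=t$, uniqueness makes $T(\cdot)$ continuous on $\mathbf C$.

The process $\nu_n=\sqrt n(P_n-P)$ indexed by half planes converges weakly and is stochastically equicontinuous (Pollard 1984, Chapter VII). With (5), this gives
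$$\sqrt n\,\big(P_nH_{u(s),t/\sqrt n}-\tfrac12\big)\ \to\ Z(s)-t'h(s)$$
in distribution, in the supremum norm over $s$ and bounded $t$. At $t=0$ the infimum of the left side is at least $-\sup|\nu_n|$. For fixed $L$ and all $|t|\ge L$, the direction $t/|t|$ shows that it is at most $\sup|\nu_n|-L\min f+o(1)$. Thus $\sqrt nT_n$ is tight. The argmax continuous mapping theorem gives the asserted convergence, with $T=T(Z)$ and $r=Z-T'h$.

*Step 2.* The following is the Gaussian calculation behind the convolution theorem of Hájek (1970).

**(9)** *Let $g$ be regular, and let $S:\mathbf C\to\mathbf R^2$ be measurable with $S(x+v'g)=S(x)+v$. Then $(S(Z),\,Z-S(Z)'g)$ has law $e_g(v,x)\,dv\,\mu_S(dx)$. Here $\mu_S$ is a finite measure, equivalent to the law of $Z-S(Z)'g$, and $\sup_ve_g(v,\cdot)$ is $\mu_S$-integrable.*

Drop the subscript $g$. The vector $\eta(Z)=\int_0^1\dot g\,dB$ has variance $\Gamma$. Its covariance with $Z(s)$ is $g(s)$, since $g(1)=-g(0)$. Therefore $V=\Gamma^{-1}\eta(Z)$ is independent of $Z^\circ=Z-V'g$, and $\eta(Z^\circ)=0$.

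The path $x=Z-S(Z)'g$ equals $Z^\circ-S(Z^\circ)'g$. So it is independent of $V$, and $S(Z)=V-\Gamma^{-1}\eta(x)$. Given $x$, the density of $S(Z)$ at $v$ is therefore
$$\frac{\sqrt{\det\Gamma}}{2\pi}\exp\big(-\tfrac12\eta(x)'\Gamma^{-1}\eta(x)\big)\cdot e(v,x).$$
Take $\mu_S$ to be the law of $x$ weighted by the first factor. Since $\sup_ve(v,x)=\exp(\frac12\eta(x)'\Gamma^{-1}\eta(x))$, statement (9) follows.

*Step 3.* Fix nondegenerate closed arcs $I_1,I_2,I_3$ such that every triple in $I_1\times I_2\times I_3$ is balanced. The six arcs $I_j$, $I_j+1$ are then disjoint. Put
$$m_j(x)=\min_{I_j}x,\qquad \delta=(m_2-m_1,\ m_3-m_1)' .$$
Choose a smooth pair $b$ from $\mathbf C$ that equals $(0,0)'$ on $I_1$, $(1,0)'$ on $I_2$ and $(0,1)'$ on $I_3$. Then $\delta(x+v'b)=\delta(x)+v$, and (9) provides a measure $\mu_\delta$ concentrated on $\{\delta=0\}$.

On each $I_j$, the path $Z-\delta(Z)'b$ differs from $Z$ by a constant. So $\mu_\delta$-almost every $x$ has a unique minimizer $\theta_j(x)$ on $I_j$, and $\theta_j$ has no atoms. Let $\Lambda(x)$ be the matrix with rows $(h(\theta_2)-h(\theta_1))'$ and $(h(\theta_3)-h(\theta_1))'$. Then $J(x)=|\det\Lambda(x)|>0$ is twice the area of the triangle with vertices $h(\theta_j)$.

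By compactness there is a $c_0>0$ such that $\max_jv'h(s_j)\ge c_0|v|$ for all $v$ and all $s_j\in I_j$. Choosing $s_j$ to minimize $v'h$ on $I_j$, we see that $v'h\ge c_0|v|$ throughout one of the arcs. Likewise $v'h\le-c_0|v|$ throughout another. Hence, for a constant $C$,

$$(10)\qquad c_0|v|\le|\delta(x-v'h)-\delta(x)|\le C|v|\qquad\text{for all }x,v .$$

The map $v\mapsto\delta(x-v'h)$ is thus continuous, injective and proper. By invariance of domain it is onto $\mathbf R^2$. Call its unique zero $S(x)$. By (10), $S$ is continuous and $c_0|S|\le|\delta|\le C|S|$. Also $S(x+v'h)=S(x)+v$, so (9) provides a second measure $\mu_S$. We claim that

$$(11)\qquad \mu_S(dx)=J(x)\,\mu_\delta(dx).$$

Suppose that $\delta(x)=0$ and that the $\theta_j(x)$ are unique. For $z$ in the span of the components of $b$ and $h$, uniqueness gives $m_j(x+z)=m_j(x)+z(\theta_j)+o(\|z\|)$. The vector $t=S(x+\varepsilon v'b)$ is $O(\varepsilon)$, so
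$$0=\delta(x+\varepsilon v'b-t'h)=\varepsilon v-\Lambda t+o(\varepsilon).$$
Consequently $t/\varepsilon\to\Lambda^{-1}v$.

Now take $F$ bounded and continuous on $\mathbf C$, and consider $\varepsilon^{-2}\mathbf E[F(Z);\,|S(Z)|\le\varepsilon]$. By (9) for $S$, it tends to $\pi\int F\,d\mu_S$. By (9) for $\delta$, it equals
$$\iint F(x+\varepsilon v'b)\;1\{|S(x+\varepsilon v'b)|\le\varepsilon\}\;e_b(\varepsilon v,x)\,dv\,\mu_\delta(dx).$$
The indicator vanishes for $|v|>C$. It converges almost everywhere to the indicator of the ellipse $|\Lambda^{-1}v|\le1$, which has area $\pi J$. Dominated convergence gives the limit $\pi\int FJ\,d\mu_\delta$, and (11) is proved.

*Step 4.* Let $\mathcal E$ be the set of $x\neq0$ with $m_1(x)=m_2(x)=m_3(x)=-\|x\|$. Define a measure $Q$ on $\mathbf C$ by $\int F\,dQ=\frac13\mathbf E[\tau F(R)]$.

**(12)** *The restrictions of $\mu_\delta$ and $Q$ to $\mathcal E$ coincide.*

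We compare finite-dimensional distributions. Let $k_s(x,y)$ be the transition density of Brownian motion killed on leaving an interval $(c,d)$. Let $\ell^-_s(x)$ and $\ell^+_s(x)$ be the densities of exit at time $s$ through $c$ and through $d$, starting from $x$. For $x\le y$, the Laplace transforms in $s$ at $\gamma^2/2$ are
$$\hat k(x,y)=\frac{2\sinh\gamma(x-c)\,\sinh\gamma(d-y)}{\gamma\sinh\gamma(d-c)},\qquad \hat\ell^-(x)=\frac{\sinh\gamma(d-x)}{\sinh\gamma(d-c)} .$$
Differentiation gives $-\partial_c\hat k(x,y)=2\hat\ell^-(x)\hat\ell^-(y)$. By this and reflection, the kernels $K^-=-\partial_ck$ and $K^+=\partial_dk$ satisfy

$$(13)\qquad K_s^\pm(x,y)=2\int_0^s\ell^\pm_v(x)\,\ell^\pm_{s-v}(y)\,dv .$$

The kernel $K^-_s$ is the joint density of the minimum (at $c$) and the endpoint (at $y$), on the event that the maximum is below $d$. The kernel $K_s^+$ has the reflected meaning. For fixed $s$, the kernels $k_s$ and $K_s^\pm$ are bounded, by comparison with unkilled motion. They are continuous in $(x,y,c,d)$ when $x,y\notin\{c,d\}$.

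Take a grid $0=s_0<\dots<s_N=1$, repeated with period 1, that contains the endpoints of the arcs. Choose a cell $C_j$ in each $I_j$. Either $C_j$ or $C_j+1$ is, modulo 2, a cell of $[0,1]$. Mark that cell $-$ in the first case and $+$ in the second.

We show that under each of the two measures, on the set $\mathcal E\cap\{\theta_j\in C_j,\ j=1,2,3\}$, the variables $M=\|x\|$ and $x_i=x(s_i)$, $0\le i<N$, have joint density

$$(14)\qquad 2\prod_{i=1}^N\kappa_i(x_{i-1},x_i),\qquad x_N=-x_0 .$$

Here $\kappa_i$ is $k$ on an unmarked cell and $K^\pm$ on a cell marked $\pm$, for the interval $(-M,M)$ and the time $s_i-s_{i-1}$.

Consider $\mu_\delta$ first. Let $F$ be the indicator of the set just named, multiplied by a nonnegative continuous function of $(M,x_0,\dots,x_{N-1})$ with compact support. By (9),
$$\int F\,d\mu_\delta=\lim_{\varepsilon\to0}\frac1{\pi\varepsilon^2}\,\mathbf E\big[F(Z-\delta(Z)'b);\ |\delta(Z)|\le\varepsilon\big].$$
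The map from $(x_0,\dots,x_{N-1})$ to the $N$ increments has determinant $\pm2$. So the density of the grid values of $Z$ is twice the product of the Gaussian transition densities. Given those values, the cells of $[0,1]$ carry independent Brownian bridges.

Write the minima of $Z$ on $C_1,C_2,C_3$ as $-M$, $-M+v_1$, $-M+v_2$. This change of variables has unit Jacobian. Up to null sets, the indicator in $F(Z-\delta(Z)'b)$ equals 1 exactly when $|Z-v'b|\le M$ everywhere, and then $v=\delta(Z)$.

Let $|v|\le\varepsilon$. On a marked cell $v'b$ is constant, so the cell contributes $K^\pm$ for an interval shifted by $O(\varepsilon)$. An unmarked cell contributes a factor lying between the kernels $k$ for the symmetric intervals of half-widths $M\pm\varepsilon\sup|b|$. Dominated convergence now gives (14) for $\mu_\delta$.

Next consider $Q$. Let $\psi$ be the density of $\tau_1$, and put $a=\tau^{-1/2}=2M$. Then $d\tau_1d\tau_2d\tau_3=2a^{-7}da\,d\sigma_1d\sigma_2$. Under the weight $\tau/3$, the variables $(U,a,\sigma_1,\sigma_2)$ therefore have density
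$$\frac13\prod_{j=1}^3\frac1a\cdot\frac{\psi(\sigma_j/a^2)}{a^2}.$$
The factor $a^{-2}\psi(\sigma_j/a^2)$ is the density of the time that a Bessel process takes to reach $a$. By scaling, the three legs of $R$ are, conditionally, independent Bessel crossings of $(-M,M)$ with durations $\sigma_j$.

The map from $(U,\sigma_1,\sigma_2)$ to the three minimizers has unit Jacobian and covers each unordered balanced triple three times. Also $da=2\,dM$. Thus $Q$ is obtained by integrating against $2\,dM\,d\theta_1d\theta_2d\theta_3$ a product of three factors, one for each leg. Each factor is $1/a$ times the joint density of a Bessel crossing and its duration.

A Bessel process started at $\varepsilon$ and stopped at $a$ is Brownian motion conditioned to reach $a$ before 0 (Williams 1974). The conditioning event has probability $\varepsilon/a$, and $k_s(-M+\varepsilon,y)/\varepsilon\to2\ell_s^-(y)$. So for an upward leg, $1/a$ times the joint density of the values $y_1,\dots,y_l$ at times $v_1<\dots<v_l$ and of the duration $\sigma>v_l$ is

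$$(15)\qquad 2\,\ell^-_{v_1}(y_1)\,k_{v_2-v_1}(y_1,y_2)\cdots k_{v_l-v_{l-1}}(y_{l-1},y_l)\,\ell^+_{\sigma-v_l}(y_l).$$

For a downward leg, $\ell^+$ and $\ell^-$ are exchanged.

Every leg contains a grid point, because the six arcs are disjoint. Multiply the three expressions (15), using the reflection $x\mapsto-x$ where a leg passes an integer time, and integrate each $\theta_j$ over $C_j$. At each $\theta_j$, two factors $\ell^\pm$ and one factor 2 combine to give $K^\pm$, by (13). The result is (14). Summing over the choices of cells and varying the grid proves (12).

By (8), $r$ belongs to $\mathcal E$ if and only if $Z-S(Z)'h$ does, and in that case $T=S(Z)$. Statements (9), (11) and (12) therefore give (7) for every $F$ that vanishes off $\mathbf R^2\times\mathcal E$. The countably many sets $\mathcal E$ built from arcs with rational endpoints cover almost every $r$, by (8), and almost every $R$. This proves (7).

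*Step 5.* By (7), $T$ has density $\frac13\mathbf E[\tau Je_h(t,R)]$. It is continuous by dominated convergence, since $\sup_te_h(t,R)$ is a constant multiple of $\int e_h(t,R)\,dt$.

The gaps between the minimizers of $R$ are the numbers $1-\sigma_j$, and $J$ is the sum of $\det(h(\theta),h(\tilde\theta))$ over consecutive minimizers $\theta,\tilde\theta$. The average of $J$ over $U$ is therefore $\sum_jA(1-\sigma_j)=\sum_jA(\sigma_j)$. So the density at 0 equals $\mathbf E[\tau_1A(\sigma_1)/\sigma_1]$. It remains to show that $\mathbf E[\tau_1;\,\sigma_1>s]=G(s)$.

The law of $\tau_1$ is classical (see Biane, Pitman and Yor 2001). With $\lambda_k=\pi^2k^2/2$,

$$(16)\qquad \mathbf Ee^{-\gamma^2\tau_1/2}=\frac\gamma{\sinh\gamma},\qquad \mathbf P\{\tau_1>v\}=2\sum_{k\ge1}(-1)^{k+1}e^{-\lambda_kv}.$$

The second formula gives
$$\mathbf E[\tau_1;\,\tau_1>v]=2\sum_{k\ge1}(-1)^{k+1}\lambda_k^{-1}(1+\lambda_kv)e^{-\lambda_kv}.$$
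With $y$ as in (2), the event $\sigma_1>s$ is the event $\tau_1>v$ for the independent variable $v=y^2(\tau_2+\tau_3)$. Put $z=\pi ky$. The first formula in (16) gives
$$\mathbf E\big[(1+\lambda_kv)e^{-\lambda_kv}\big]=\Big(1-\frac z2\frac d{dz}\Big)\frac{z^2}{\sinh^2z}=\frac{z^3\cosh z}{\sinh^3z}=4z^3\sum_{j\ge1}j^2e^{-2jz}.$$
The resulting double series converges absolutely, so
$$\mathbf E[\tau_1;\,\sigma_1>s]=16\pi y^3\sum_{j\ge1}j^2\sum_{k\ge1}(-1)^{k+1}ke^{-2\pi jky}=G(s).$$
This completes the proof of (6). ∎

**Proof of (3):** Multiply the observations by $p_0$. Then $h(s)=(\cos\pi s,\sin\pi s)'$, so $\Gamma_h$ is $\pi^2/2$ times the identity and $\tau J/3=W$. Integration by parts gives $\eta_h(R)=\pi^2\int_0^1Rh\,ds$. Given $Y$, this vector has length $\pi\sqrt X$ and a uniformly distributed direction. Averaging (7) over $U$ gives (4).

Put $z=\pi^2|t|^2/4$. Since $I_0(\pi\sqrt X|t|)=\sum_kX^kz^k/(k!)^2$, the variable $\pi^2|T|^2/4$ has density $\sum_kw_ke^{-z}z^k/k!$. This is the mixture in (i). The same expansion, integrated over $t$ in (7), gives the law of $\|r\|$, because $\|R\|=1/(2\sqrt\tau)$.

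Next we bound the weights. From $|Y|\le\frac12$ we get $X\le1/\tau$, and concavity of the sine gives $W\le\sqrt3\,\tau/2$. For $k\ge2$, formula (16) yields
$$\mathbf E\tau^{1-k}=\frac{2^{2-k}}{(k-2)!}\int_0^\infty\frac{\gamma^{2k}}{\sinh^3\gamma}\,d\gamma .$$
Since $\sinh^{-3}\gamma=\sum_{m=3,5,\dots}(m^2-1)e^{-m\gamma}$,
$$w_k\le\bar w_k=\frac{8\sqrt3}\pi\,k(k-1)\binom{2k}k2^{-k}\sum_{m=3,5,\dots}\frac{m^2-1}{m^{2k+1}} .$$
Here $\bar w_6=0.0096\ldots$, and $\bar w_{k+1}/\bar w_k\le(2k+1)/(9k-9)<0.29$ for $k\ge6$. This proves (i).

The integral in (ii) is the case $A(s)=\sin\pi s$ of Theorem (6). For the inequality we use two moments,
$$\alpha=\mathbf E[\tau_1\tau_2/\tau],\qquad\beta=\mathbf E[\tau_1\tau_2\tau_3/\tau^2].$$
Put $c=1/\sinh\gamma$ and $\varphi=\gamma c$, and let dots denote derivatives in $\gamma$. Writing $1/\tau$ and $1/\tau^2$ as Laplace integrals, we find from (16) that
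$$\alpha=\int_0^\infty c\,\dot\varphi^2\,d\gamma,\qquad\beta=-\frac12\int_0^\infty\dot\varphi^3\,d\gamma .$$
The relations $\dot c^2=c^2+c^4$ and $\ddot c=c+2c^3$ give $c\dot\varphi^2=\dot B_1-\gamma^2c/8$ and $-\dot\varphi^3=\dot B_2+\gamma^2c/10$, where
$$B_1=\frac{2\gamma c^3+\gamma^2c^2\dot c+\dot c}4+\frac{\gamma^2\dot c-2\gamma c}8,$$
$$B_2=-\gamma^3\Big(\frac{c^3}3+\frac{c^5}5\Big)-\frac{3\gamma c^3+3\gamma^2c^2\dot c+\dot c}5-\frac{\gamma^2\dot c-2\gamma c}{10}.$$
Both functions vanish at infinity, while $B_1(0+)=-5/8$ and $B_2(0+)=11/30$. Since $\int_0^\infty\gamma^2c\,d\gamma=7\zeta(3)/2$,
$$\alpha=\frac58-\frac{7\zeta(3)}{16},\qquad\beta=\frac{7\zeta(3)}{40}-\frac{11}{60}.$$

Put $d_j=\sigma_j-\frac13$. From $\mathbf E\tau=1$ and $\sum_j d_j=0$,
$$\mathbf E[\tau d_1]=0,\qquad\mathbf E[\tau d_1^2]=\tfrac29-2\alpha<0.02403,\qquad\mathbf E[\tau d_1^3]=\mathbf E[\tau d_1d_2d_3]=\beta-\alpha+\tfrac2{27}<0.00201 .$$
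On $[0,\pi]$ the sine has a nonnegative fourth derivative, so it lies above its cubic Taylor polynomial at $\pi/3$. Hence

$$(17)\qquad p(0)=\mathbf E[\tau\sin\pi\sigma_1]\ge\frac{\sqrt3}2-\frac{\sqrt3\pi^2}4(0.02403)-\frac{\pi^3}{12}(0.00201)>0.758 .$$

This gives $w_0>0.965$ and proves (ii).

If $T$ were normal, rotational symmetry would force $\mathbf P\{|T|>L\}=\exp(-\pi p(0)L^2)$, and $\pi p(0)>2.38$ by (17). We show that the tail is heavier.

Define $x_0\in\mathbf C$ on $[-\frac12,\frac12]$ as follows. It starts at $-\frac12$, has slope $-6$ for $|s|<\frac1{12}$, slope $6$ for $\frac1{12}<|s|<\frac14$, and slope 0 elsewhere. Both $x_0$ and $-x_0$ attain their minima at balanced triples. By (8), the function $x(s)=\sin\pi s+\lambda x_0(s)$ has $|T(x)|=1$ for every real $\lambda$. For the best $\lambda$,
$$\frac12\int_0^1\dot x^2\,ds=\frac{\pi^2}4-4\Big(\sin\frac\pi4-2\sin\frac\pi{12}\Big)^2<2.33 .$$
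Schilder's lower bound says that $\liminf L^{-2}\log\mathbf P\{Z/L\in O\}\ge-\inf_O\frac12\int_0^1\dot x^2\,ds$ for every open $O\subset\mathbf C$. The map $T(\cdot)$ is continuous and homogeneous, so the choice $O=\{|T(\cdot)|>1\}$ gives
$$\liminf_{L\to\infty}L^{-2}\log\mathbf P\{|T|>L\}\ge-2.33 .$$
Thus $T$ is not normal, and in particular $w_0<1$.

Finally, (i) gives $\mathbf E|T|^2=4\pi^{-2}(1+\sum_kkw_k)$, and
$$0<\sum_kkw_k\le5(1-w_0)+\sum_{k\ge6}(k-5)w_k\le0.175+\frac{0.01}{(0.71)^2}<0.2 .$$
This proves (iii). ∎

## Remarks

For a bounded spherically symmetric density, the spatial median multiplied by $p_0\sqrt n$ has a normal limit with variance $2/\pi^2$ in each coordinate (see Brown 1983). That law is the component $k=0$ of the mixture in Theorem (3). So the limit laws of the two medians differ by less than 0.035 on every Borel set. The coordinatewise median has variance $1/4$ in each coordinate on the same scale, and $2.4/\pi^2<1/4$. By (iii), the asymptotic variance of Tukey's median lies strictly between the two.

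For standard normal data and a translation equivariant choice of $T_n$, the sample mean $\bar\xi$ is independent of $T_n-\bar\xi$. The characteristic function of $\sqrt nT_n$ is then dominated by the standard normal one, so the densities converge uniformly. Since $p_0^2=1/(2\pi)$, the ratio of the densities of $T_n$ and $\bar\xi$ at the center tends to $p(0)$. The integral in (ii) is therefore the exact efficiency of Tukey's median at the normal law, when efficiency is measured by concentration at the true value.

Every weight $w_k$ is a finite-dimensional integral of explicit series. Indeed, $X^k$ is a $2k$-fold integral of products of values of $Y$, and the three legs are independent. Expanding (15) in sines gives, for $0=v_0<v_1<\dots<v_{l+1}$,
$$\frac{\mathbf E[Y(v_1)\cdots Y(v_l);\ \tau_1\in dv_{l+1}]}{dv_{l+1}}=\pi^2\sum_{j_0,\dots,j_l\ge1}(-1)^{j_l+1}j_0j_l\prod_{i=1}^la_{j_{i-1}j_i}\prod_{i=0}^le^{-\pi^2j_i^2(v_{i+1}-v_i)/2}.$$
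Here $a_{jm}=-8jm/(\pi^2(j^2-m^2)^2)$ when $j+m$ is odd, and $a_{jm}=0$ otherwise. The bound in (i) controls the error from truncating the mixture. We have reduced only $w_0$ to a single integral.
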